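# One Earlier Iterate is Enough for the Utility Analysis of Gradient Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zhang, Chen, Yin and Liu bounded the excess risk of differentially private gradient descent (DP-GD) and stochastic gradient descent (DP-SGD) in terms of an *expected curvature*. We give a shorter proof of all four of their bounds, with the same step sizes, noise levels, outputs and rates. The two DP-GD bounds follow from a single recursion. The difficult part is the last iterate of DP-SGD on a non-smooth objective, for which the original proof relies on the analysis of Shamir and Zhang. We replace that analysis by one extremal choice. We take the iterate that minimizes expected risk plus a logarithmic penalty, and one application of the standard regret inequality shows that it is the last iterate.

## 1 Introduction

Models trained on sensitive records can reveal those records, and differential privacy [Dwork et al., 2006] limits how much they reveal. In private empirical risk minimization, noise may be added to the output, to the objective [Chaudhuri et al., 2011], or to every gradient [Bassily et al., 2014; Abadi et al., 2016]. For the third option, Yu et al. [2020] showed that the strong convexity coefficient in the utility bounds can be replaced by an expected curvature $\nu$, which may be much larger.

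Their result consists of four bounds: DP-GD and DP-SGD, each with $\nu>0$ and with $\nu=0$. The DP-GD bounds are proved by two separate calculations. The DP-SGD bounds concern the last iterate and assume no smoothness, and their main step is delegated to Shamir and Zhang [2013] and Bassily et al. [2014]. Several ways to control a last iterate are now known. As Table 1 shows, each works with a whole sequence of comparison points. This suggests a question:

*Does it suffice to compare the trajectory with the minimizer and with one of its own iterates?*

We show that it does. Our contributions are the following.

- We bound the last iterate of DP-SGD by choosing one index and summing one arithmetic progression (Lemma 1). To our knowledge this argument is new.
- We deduce both DP-SGD bounds from that lemma and a telescoping sum. The original induction on the distance to the minimizer is not needed, and neither is a bounded domain.
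- We obtain both DP-GD bounds from one recursion, which removes the separate calculation for $\nu=0$.

Beyond elementary convexity, we quote only the textbook characterization of smooth convex functions, and only for DP-GD.

| Last-iterate argument | Comparison points besides the minimizer | How they are combined |
|---|---|---|
| Shamir and Zhang [2013]; de Feo [2026] | order $T$ iterates | recursion on suffix averages |
| Orabona [2020]; Defazio et al. [2023] | order $T$ iterates | weighted sum over all suffixes |
| Zamani and Glineur [2025]; Liu and Zhou [2024] | order $T$ convex combinations of iterates | specially chosen weights |
| Condat and Richtárik [2026], proximal SGD | order $T$ proximal points | time-varying Moreau envelope |
| Jain et al. [2019], modified step sizes | order $\log T$ iterates | chain of dyadic phases |
| Lemma 1 | one iterate | nothing to combine |

*Table 1: Ways to bound the last iterate after $T$ steps.*

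## 2 Preliminary

The objective is $F=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^p$, where $f_i$ is the loss on record $i$ and $n\ge3$. We assume that $F$ is convex and has a minimizer $x_*$. For non-smooth losses, $\nabla$ denotes a choice of subgradients with $\nabla F=\frac1n\sum_i\nabla f_i$. The initial point $x_1$ is fixed, and $D>0$ is any upper bound on $\|x_1-x_*\|$.

Both algorithms take the form

$$x_{t+1}=\Pi\big(x_t-\eta_t(g_t+z_t)\big),\tag{1}$$

where $g_t$ is a gradient estimate and $z_t$ is fresh, independent, centered Gaussian noise. The map $\Pi$ is the projection onto a closed convex set $\mathcal C$ that has nonempty interior and contains $x_1$ and $x_*$. The algorithms of Yu et al. are the case $\mathcal C=\mathbb R^p$. Remark 1 explains why we also allow other sets.

**Definition 1 (Lipschitz condition).** The $L$-Lipschitz condition holds if, conditionally on $x_1,\dots,x_t$, the vector $g_t$ has mean $\nabla F(x_t)$ and second moment at most $L^2$. In particular, $\|\nabla F(x_t)\|\le L$.

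For DP-GD this holds when $F$ is $L$-Lipschitz, and for DP-SGD when each $f_i$ is. It is the form in which the proofs of Yu et al. use their Lipschitz hypothesis. The gradients need to be bounded only on $\mathcal C$.

**Definition 2 (Smoothness).** A differentiable $F$ is $\beta$-smooth if $\langle\nabla F(x)-\nabla F(y),x-y\rangle\le\beta\|x-y\|^2$ for all $x,y\in\mathbb R^p$.

A convex $\beta$-smooth function with minimizer $x_*$ satisfies, for every $x$,

$$\|\nabla F(x)\|^2\le\beta\langle\nabla F(x),x-x_*\rangle,\qquad F(x)-F(x_*)\le\tfrac\beta2\|x-x_*\|^2.\tag{2}$$

This is Theorem 2.1.5 of Nesterov [2018], applied with $\nabla F(x_*)=0$.

All our estimates start from the usual expansion of a square. Let $y$ be $x_*$, or an iterate $x_s$ with a deterministic index $s\le t$. Projection does not increase the distance to $y$, and $g_t+z_t$ has conditional mean $\nabla F(x_t)$. Hence

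$$\mathbb E\|x_{t+1}-y\|^2\le\mathbb E\|x_t-y\|^2-2\eta_t\,\mathbb E\langle\nabla F(x_t),x_t-y\rangle+\eta_t^2\big(\mathbb E\|g_t\|^2+\mathbb E\|z_t\|^2\big).\tag{3}$$

The theorems concern utility only. The privacy parameters $\epsilon>0$ and $\delta\in(0,1)$ enter through the noise levels and step counts, which we take from Yu et al., rounding step counts up. Our explicit inequalities need no asymptotic convention. Their $\mathcal O(\cdot)$ forms refer to the usual regime $\epsilon=\mathcal O(1)$ and $\delta\le1/e$.

## 3 Main Results

We begin with the curvature hypothesis, and then treat DP-GD and DP-SGD in turn.

### 3.1 Expected Curvature

We track three sequences of nonnegative numbers:

$$a_t=\mathbb E\|x_t-x_*\|^2,\qquad b_t=\mathbb E\langle\nabla F(x_t),x_t-x_*\rangle,\qquad\Delta_t=\mathbb E[F(x_t)-F(x_*)].$$

Convexity gives $b_t\ge\Delta_t$. Expected curvature is a second lower bound on $b_t$.

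**Definition 3 (Expected curvature along the path).** A run of $T\ge 2$ steps has expected curvature $\nu\ge0$ if

$$b_t\ge\nu a_t\qquad\text{for }2\le t\le T.\tag{4}$$

Yu et al. ask for $\mathbb E\langle\nabla F(\tilde x),\tilde x-x_*\rangle\ge\nu\,\mathbb E\|\tilde x-x_*\|^2$ whenever $\tilde x$ is a fixed point of $\mathbb R^p$ perturbed by the Gaussian noise. Applied conditionally to the noise of step $t-1$, this gives (4), which is the only consequence their proofs use. Thus our hypothesis is no stronger than theirs. For $\nu=0$ it holds for every convex $F$.

If $\nu>0$, then at any time $t$ where (4) holds, Cauchy–Schwarz gives $\nu a_t\le b_t\le L\sqrt{a_t}$. Therefore, as in Rakhlin et al. [2012],

$$a_t\le L^2/\nu^2.\tag{5}$$

**Remark 1.** The same computation shows that a function cannot be Lipschitz on all of $\mathbb R^p$ and also have expected curvature $\nu>0$ around every point, since every point would then lie within $L/\nu$ of $x_*$. This is why we assume curvature only along the path and permit a projection. For bounded $\mathcal C$, for example, convex losses with a $\mu$-strongly convex average satisfy Definitions 1 and 3 with a finite $L$ and $\nu=\mu$.

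### 3.2 Utility Guarantee for DP-GD

**Algorithm 1 (DP-GD).** Run (1) for $t=1,\dots,T$ with

$$\eta_t=\eta,\qquad g_t=\nabla F(x_t),\qquad z_t\sim\mathcal N(0,\sigma^2I_p),\qquad\sigma^2=\frac{8L^2T\log(1/\delta)}{n^2\epsilon^2}.$$

**Theorem 1** (Theorem 1 of Yu et al.). *Let $F$ be convex and $\beta$-smooth, and assume the $L$-Lipschitz condition and expected curvature $\nu$.*

*(a) For $\nu>0$, take $0<\eta\le1/\beta$ and $T=\lceil2\log(n)/(\eta\nu)\rceil$. Then*

$$\mathbb E[F(x_{T+1})-F(x_*)]\le\frac{\beta L^2}{\nu^2n^2}\left(2+\frac{12p\log(n)\log(1/\delta)}{\epsilon^2}\right)=\mathcal O\!\left(\frac{\beta pL^2\log(n)\log(1/\delta)}{\nu^2n^2\epsilon^2}\right).$$

*(b) For $\nu=0$, take $\eta=1/\beta$ and $T=\lceil n\beta\epsilon/\sqrt p\,\rceil$, where $n\beta\epsilon/\sqrt p\ge1$. Then $\bar x=\frac1T\sum_{t=1}^Tx_{t+1}$ satisfies*

$$\mathbb E[F(\bar x)-F(x_*)]\le\big(D^2+32L^2\log(1/\delta)\big)\frac{\sqrt p}{n\epsilon}.$$

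*Proof.* By (2) and $\eta\beta\le1$, we have $\eta^2\mathbb E\|g_t\|^2\le\eta b_t$. So (3) with $y=x_*$ gives

$$a_{t+1}\le a_t-\eta b_t+\eta^2p\sigma^2.\tag{6}$$

Each part substitutes one of the two lower bounds on $b_t$.

(a) The noise makes $a_2>0$, so $\nu a_2\le b_2\le\beta a_2$ gives $\eta\nu\le1$. Substitute $b_t\ge\nu a_t$ in (6) for $2\le t\le T$ and sum the geometric series:

$$a_{T+1}\le(1-\eta\nu)^{T-1}a_2+\frac{\eta p\sigma^2}{\nu}\le\frac{eL^2}{\nu^2n^2}+\frac{24pL^2\log(n)\log(1/\delta)}{\nu^2n^2\epsilon^2}.$$

The second inequality uses (5) and $2\log n\le\eta\nu T\le3\log n$. By (2), $\Delta_{T+1}\le\frac\beta2a_{T+1}$, which proves the claim.

(b) Run one extra step, for the analysis only. Substitute $b_t\ge\Delta_t$ in (6) and sum over $1\le t\le T+1$. With Jensen's inequality,

$$\mathbb E[F(\bar x)-F(x_*)]\le\frac1T\sum_{t=1}^{T+1}\Delta_t\le\frac{\beta D^2}{T}+\frac{2p\sigma^2}{\beta}.$$

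The claim follows from $n\beta\epsilon/\sqrt p\le T\le2n\beta\epsilon/\sqrt p$. ∎

**Remark 2.** Yu et al. write (b) as $\mathcal O\big(\sqrt pL^2\log(1/\delta)/(n\epsilon)\big)$. Their proof produces the same two terms as ours, and their statement suppresses the initial distance. Part (a) is essentially their contraction argument. The saving comes from stopping at (6) before using curvature, so that (b) needs only a summation.

### 3.3 Utility Guarantee for DP-SGD

**Algorithm 2 (DP-SGD).** Run (1) for $t=1,\dots,T$ with deterministic step sizes $\eta_t>0$ and

$$g_t=\nabla f_{i_t}(x_t),\qquad z_t\sim\mathcal N(0,L^2\sigma^2I_p),\qquad\sigma=\frac{c\sqrt{T\log(1/\delta)}}{n\epsilon}.$$

The indices $i_t$ are independent and uniform on $\{1,\dots,n\}$, and $c$ is the absolute constant in the noise calibration of Abadi et al. [2016].

Put $G^2=L^2(1+p\sigma^2)$, so that the last term of (3) is at most $\eta_t^2G^2$. Write

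$$B=\eta_TG^2,\qquad W=\{t\in\mathbb Z:T/2<t\le T\}.$$

The next lemma says that the last iterate is almost as good as every iterate in the second half of the run. It uses neither curvature nor smoothness.

**Lemma 1.** *If $\eta_T\le\eta_t\le2\eta_T$ for all $t\in W$, then*

$$\Delta_T\le\Delta_t+9B\log(T+1-t)\qquad\text{for all }t\in W.$$

*Proof.* Let $s\in W$ minimize the right-hand side, and put $k=T+1-s$. At $t=T$ the right-hand side equals $\Delta_T$, so it suffices to show that $k=1$. By minimality,

$$\Delta_{s+j}-\Delta_s\ge-9B\log\Big(1-\frac jk\Big)\ge9B\,\frac jk\qquad(0\le j<k).\tag{7}$$

The index $s$ is deterministic, because it is defined from expectations. We may therefore sum (3) with $y=x_s$ over $s\le t\le T$. The initial distance is zero, and convexity gives $\mathbb E\langle\nabla F(x_t),x_t-x_s\rangle\ge\Delta_t-\Delta_s$. Hence

$$2\sum_{t=s}^T\eta_t(\Delta_t-\Delta_s)\le G^2\sum_{t=s}^T\eta_t^2.\tag{8}$$

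By (7) and $\eta_t\ge\eta_T$, the left side is at least $9(k-1)\eta_TB$. By $\eta_t\le2\eta_T$, the right side is at most $4k\eta_TB$. Thus $9(k-1)\le4k$, which forces $k=1$. ∎

It remains to find one good iterate in $W$.

**Theorem 2** (Theorem 2 of Yu et al.). *Let $F$ be convex and $T\ge2$, and assume the $L$-Lipschitz condition and expected curvature $\nu$. Take $\eta_t=1/(\nu t)$ if $\nu>0$, and $\eta_t=D/(G\sqrt t)$ if $\nu=0$. In both cases,*

$$\mathbb E[F(x_T)-F(x_*)]\le\eta_TG^2(2+11\log T).\tag{9}$$

*In particular, for $T=\lceil n^2\epsilon^2\rceil$ the expected excess risk is*

$$\mathcal O\!\left(\frac{pL^2\log(n)\log(1/\delta)}{\nu n^2\epsilon^2}\right)\ \text{ if }\nu>0,\qquad\mathcal O\!\left(\frac{DL\sqrt{p\log(1/\delta)}\,\log(n)}{n\epsilon}\right)\ \text{ if }\nu=0.$$

*Proof.* With $y=x_*$, inequality (3) gives

$$2\eta_tb_t\le a_t-a_{t+1}+\eta_t^2G^2.\tag{10}$$

Let $H=\sum_{t=1}^T1/t\le1+\log T$. We claim that $\sum_{t=2}^T\Delta_t\le TBH$ in both cases.

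For $\nu>0$ and $t\ge2$, substituting $2b_t\ge\Delta_t+\nu a_t$ in (10) gives

$$\Delta_t\le\nu(t-1)a_t-\nu t\,a_{t+1}+\frac{G^2}{\nu t}.$$

This telescopes. Since $\nu a_2\le G^2/\nu$ by (5), we obtain $\sum_{t=2}^T\Delta_t\le G^2H/\nu=TBH$.

For $\nu=0$, substitute $\eta_tb_t\ge\eta_T\Delta_t$ in (10) and sum:

$$2\eta_T\sum_{t=1}^T\Delta_t\le D^2+D^2H\le2D^2H=2\eta_TTBH.$$

This proves the claim.

The set $W\subseteq\{2,\dots,T\}$ has at least $T/2$ elements, so $\Delta_t\le2BH$ for some $t\in W$. Both schedules satisfy the hypothesis of Lemma 1. Hence $\Delta_T\le2BH+9B\log T$, which gives (9).

Finally, $B=G^2/(\nu T)$ in the first case and $B=DG/\sqrt T$ in the second. For $T=\lceil n^2\epsilon^2\rceil$ we have $G^2=\mathcal O(pL^2\log(1/\delta))$ and $\log T=\mathcal O(\log n)$, which yields the two rates. ∎

Yu et al. suppress the factor $D$ in the second rate. Here $D$ only has to bound the initial distance, so the proof applies directly to their unprojected algorithm.

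**Remark 3.** Without projection, the step $\eta_1=1/\nu$ gives $a_2\ge p\sigma^2L^2/\nu^2$. By (5), curvature at $t=2$ is then possible only if $p\sigma^2\le1$. The theorem does not depend on these early steps. It suffices that $b_t\ge\nu a_t$ for $t_0\le t\le T$, where $2\le t_0\le\min\{2+p\sigma^2,\,T/2\}$. Start the telescoping sum at $t_0$. By (5), its boundary term $\nu(t_0-1)a_{t_0}$ is still at most $G^2/\nu$. The sum still covers $W$, so (9) is unchanged.

### 3.4 Discussion

We now compare Lemma 1 with earlier last-iterate arguments and identify what we have borrowed.

*Suffix averages.* We take the use of an earlier iterate as a comparison point from Shamir and Zhang [2013]. They apply it to every suffix and solve a recursion for the suffix averages. They also need bounds on the distances between iterates, which is the reason for the induction in Yu et al. Keeping the step sizes as weights, as in (8), avoids those distances [Lin et al., 2016; Orabona, 2020; Defazio et al., 2023], but these proofs still combine the inequalities of all suffixes. De Feo [2026] gives a streamlined recursion with a much better constant. It uses strong convexity relative to every comparison iterate, whereas (4) gives curvature only relative to $x_*$.

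*Moving comparison points.* Zamani and Glineur [2025] and Liu and Zhou [2024] construct an auxiliary sequence of convex combinations, with weights chosen to eliminate the intermediate function values. For smooth and proximal SGD, Grimmer and Shen [2026] interpret their induction through a Moreau envelope, and Condat and Richtárik [2026] use that envelope directly as a potential. These methods can give exact constants and handle very general schedules. Lemma 1 does neither, and in return it needs no auxiliary points.

*Best iterates.* The closest argument is that of Jain et al. [2019]. For a modified schedule, they split the run into dyadic phases and compare the iterates of least expected risk in consecutive phases. We owe to them the idea of choosing the comparison point by minimality, so that the terms of (8) have a known sign. Our addition is the logarithmic penalty. It strengthens nonnegativity to the linear growth in (7), so that a single choice replaces the chain of phases. Penalizing before minimizing is itself a familiar device, as in the variational principle of Ekeland [1974].

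The other ingredients are standard. Inequality (6) is the textbook distance estimate for gradient descent with a noise term added. The telescoping sum for $\eta_t=1/(\nu t)$ is the logarithmic regret calculation of Hazan et al. [2007].

## 4 Conclusion

All four expected-curvature bounds of Yu et al. follow from inequality (3) with two comparison points. The minimizer gives both DP-GD bounds and one good iterate of DP-SGD. The iterate of least penalized risk then transfers that guarantee to the output. Lemma 1 uses only convexity, unbiased gradient estimates and a second-moment bound, so it also applies to mini-batches and to non-Gaussian noise.
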